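\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Herm}{Herm}

\begin{document}

\title{\bf Localization length of a thick isotropic wire
doubles along the Langevin function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The localization length of a thick disordered wire doubles when
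time-reversal symmetry is broken. We determine the whole transition for the
$n$-channel Dirac operator with an isotropic white-noise potential. Its
transfer matrix is the multiplicative counterpart of the matrix Brownian
motion starting from an orthogonal symmetry. For every $n$ and every nonzero
strength of the symmetry breaking, the stationary measures on the isotropic
Grassmannians and all Lyapunov exponents are given by explicit matrix
integrals, and the localization length is an elementary function. When
$n\to\infty$ and the symmetry-breaking amplitude is $x/n$, the localization
length divided by its value in the orthogonal class converges to
$1+\coth x-1/x$. The same formulas cover the symplectic-to-unitary transition.
For the chiral orthogonal-to-unitary transition we express all Lyapunov
exponents by Gauss hypergeometric functions. The proofs rest on a Gaussian
kernel which intertwines the generator with itself.
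\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We study products of random matrices whose factors lie between two symmetry
classes. The corresponding problem for sums is well understood. Let a
Hermitian-matrix-valued Brownian motion (BM) start from the Gaussian
orthogonal ensemble (GOE) with variance $\sigma^2$. Its value at time $s$ is a
multiple of the centered Gaussian Hermitian matrix $V$ with
\begin{equation}
\bE[V_{jk}V_{lm}]=\delta_{jm}\delta_{kl}+\tau\,\delta_{jl}\delta_{km},
\label{eqn:PM}
\end{equation}
where $\tau=\sigma^2/(\sigma^2+2s)$. This is the ensemble of Pandey and Mehta
\cite{PM83}, which joins the GOE ($\tau=1$) to the Gaussian unitary ensemble
(GUE, $\tau=0$). Katori \cite{K12} proved that the eigenvalues form a Pfaffian
process, and obtained its correlation kernel as a series in powers of $\tau$.
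He did the same for the noncolliding squared Bessel process, which describes
the chiral ensembles. In these models the real part of the noise can be
collected into the initial condition, because addition is commutative.

When the increments are multiplied, no such rearrangement is possible. Let
$B(t)$, $t\ge0$, be the $2n\times2n$ Hermitian BM such that $B(1)$ has the
covariance (\ref{eqn:PM}), and consider the Stratonovich equation
\begin{equation}
dM(t)=J\circ dB(t)\,M(t),\qquad M(0)=1,\qquad
J=\begin{pmatrix}0&1_n\\-1_n&0\end{pmatrix}.
\label{eqn:SDE}
\end{equation}
The solution stays in the group ${\rm U}(n,n)=\{M:M^*JM=J\}$. It is the
transfer matrix of the Dirac operator $J\,d/dt+B'(t)$, which models a
{\it disordered wire} of length $t$ with $n$ channels in each direction. (A
nonzero energy $E$ is removed by the rotation $e^{EtJ}$, which preserves the
law of the noise.) The exponential growth rates of the singular values of
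$M(t)$ are the {\it Lyapunov exponents} $\pm\lambda_1,\dots,\pm\lambda_n$, with
$\lambda_1\ge\dots\ge\lambda_n\ge0$. The {\it localization length} is
\[
\xi=1/\lambda_n ,
\]
and the conductance of the wire is almost surely $e^{-2t/\xi+o(t)}$. The
amplitude $\sqrt{1-\tau}$ of the imaginary part of the potential plays the
role of a magnetic field.

The two ends of the transition are classical \cite{Dor83,EL83,MPK88,Bee97}.
In our normalization $\lambda_k=n-k+1$ for $\tau=1$ and $\lambda_k=n-k+1/2$ for
$\tau=0$, so that $\xi$ passes from $1$ to $2$. This {\it doubling of the
localization length} \cite{PSSD90} has been observed experimentally
\cite{KGB98}. The intermediate regime has been treated by a scaling ansatz
\cite{LI95} and by field-theoretic methods \cite{KE99,KM02}. Kolesnikov and
Efetov \cite{KE99} argued that it is characterized by two coexisting lengths,
while the simulations of Schomerus and Beenakker \cite{SB00} showed one
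Lyapunov exponent which changes gradually. To our knowledge no exact formula
for the transition was known.

Exact Lyapunov spectra in arbitrary dimension are available inside a fixed
symmetry class. See \cite{New86,For13} for Gaussian matrices, \cite{LSS13} for
weakly disordered wires in all ten classes, and the recent work \cite{Gra26}
for the multichannel Schr\"odinger equation in the unitary class. General BMs
on ${\rm SL}(2,\R)$ are solved in \cite{CLTT13}. The calculations of
\cite{New86,LSS13} use the fact that the stationary measure on the
Grassmannian is uniform. For $0<\tau<1$ this fails, and the symmetry of the
noise no longer determines the stationary measure.

In this paper we find the stationary measures and deduce all Lyapunov
exponents. For the noise (\ref{eqn:PM}), with $\ep=\sqrt{1-\tau}$ and
$\rho=(1-\ep)/(1+\ep)$, the main result reads
\begin{equation}
\xi=2\,\frac{2n\ep-\tau(1-\rho^n)}{2n\ep(1-\tau\rho^n)+\tau\ep^2(1-\rho^n)},
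\qquad n\ge1,\quad 0\le\tau<1 .
\label{eqn:xi}
\end{equation}
In particular, if $n\to\infty$ and $n\ep\to x\in(0,\infty)$, then
\begin{equation}
\xi\longrightarrow 1+\coth x-\frac1x .
\label{eqn:Langevin}
\end{equation}
Thus the increase of the localization length is given by the Langevin function
$\coth x-1/x$. It is monotone, and it starts as $x/3$, that is, linearly in the
absolute value of the field. We prove these results for a four-parameter family
of isotropic noises, which also contains the transition from the Gaussian
symplectic ensemble (GSE) to the GUE \cite{MP83}. We also solve the chiral
transition. The results concern almost sure decay rates. We treat neither the
averaged correlation functions studied in \cite{KE99} nor the lattice Anderson
model.

Section 2 contains the definitions, the key lemma and the theorems. Section 3
contains the proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
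\section{Preliminaries and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $\bar A$, $A^T$ and $A^*$ for the complex conjugate, the transpose and
the adjoint of a matrix $A$. Let $\Herm(k)$ be the space of $k\times k$
Hermitian matrices with the inner product $\Tr VV'$. Then $\Herm(2n)$ is the
orthogonal sum of
\begin{align*}
\cH_0&=\{\bar V=V,\ VJ=JV\}, & \cH_1&=\{\bar V=V,\ VJ=-JV\},\\
\cH_2&=\{\bar V=-V,\ VJ=-JV\}, & \cH_3&=\{\bar V=-V,\ VJ=JV\}.
\end{align*}
The spaces $\cH_0,\cH_3$ describe forward scattering and $\cH_1,\cH_2$ describe
backscattering. Let $B_j$ be independent standard BMs in $\cH_j$. From now on
$M(t)$ is the solution of (\ref{eqn:SDE}) with
\begin{equation}
B(t)=\sum_{j=0}^3\sqrt{v_j}\,B_j(t),\qquad v_0,v_1,v_2,v_3>0 .
\label{eqn:noise}
\end{equation}
We call this noise {\it isotropic}, since its law is invariant under
conjugation by the group ${\rm O}(2n)\cap{\rm Sp}(2n,\R)\simeq{\rm U}(n)$ of
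rotations of the channels. The GOE-to-GUE transition (\ref{eqn:PM}) is the case
$v_0=v_1=1+\tau$, $v_2=v_3=1-\tau$. The GSE-to-GUE transition is the case
$v_0=v_2=1+\tau$, $v_1=v_3=1-\tau$. Put
\begin{equation}
\ep=\sqrt{\frac{v_2+v_3}{v_1+v_3}}\in(0,\infty),\qquad
\theta=1-\ep^2,\qquad
\rho=\frac{1-\ep}{1+\ep}\in(-1,1),
\label{eqn:par}
\end{equation}
and
\begin{equation}
p=\frac{2\sqrt{\rho}}{1-\rho^2},\qquad a=p(1-\rho),\qquad b=p(1+\rho),
\qquad\text{so that}\quad a^2=(1-\theta)b^2=\theta .
\label{eqn:ab}
\end{equation}
If $\ep\le1$, then $a,b$ are real and $|a|<1$. If $\ep>1$, then they are purely
imaginary and $|b|<1$.

For $1\le k\le n$ define the space of {\it isotropic frames} and the
{\it isotropic Grassmannian} by
\[
\cF_k=\{\Psi\in\C^{2n\times k}:{\rm rank}\,\Psi=k,\ \Psi^*J\Psi=0\},
\qquad \cX_k=\cF_k/{\rm GL}(k,\C).
\]
The group ${\rm U}(n,n)$ acts on both spaces by left multiplication. Its
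subgroup of unitary matrices, ${\rm U}(n)\times{\rm U}(n)$, is transitive on
$\cX_k$ and defines the {\it uniform measure}. Let
$D_Af(\Psi)=\frac{d}{dt}f(e^{tA}\Psi)|_{t=0}$, and let
$\Delta_j=\frac12\sum_V D_{JV}^2$, where $V$ runs over an orthonormal basis of
$\cH_j$. The generator of $M(t)\Psi$ is $\cL=\sum_jv_j\Delta_j$. We also put
\[
L_\theta=(1+\theta)(\Delta_0+\Delta_1)+(1-\theta)(\Delta_2+\Delta_3),
\]
which equals $\cL$ for the noise (\ref{eqn:PM}). With a frame $\Psi$ we
associate the $k\times k$ matrices
\[
g=\Psi^*\Psi,\qquad s=\Psi^T\Psi,\qquad \alpha=\Psi^TJ\Psi .
\]
Those of a second frame $\Phi$ are denoted by $g',s',\alpha'$. The following
identity is the key to our results.

\begin{lem}
\label{thm:kernel}
Let
\begin{equation}
Q(\Psi,\Phi)=\Tr g\bar g'+\frac a2\Tr(ss'+\bar s\bar s')
-\frac b2\Tr(\alpha\alpha'-\bar\alpha\bar\alpha').
\label{eqn:Q}
\end{equation}
Then $L_\theta^{\Psi}e^{-Q}=L_\theta^{\Phi}e^{-Q}$ on $\cF_k\times\cF_k$, where
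the superscript indicates the variable on which the operator acts.
\end{lem}

The kernel $e^{-Q}$ is an analogue of the Gaussian kernel of the Baxter
operator in \cite{GLO08}. The idea of looking for it comes from the Hecke
operators which commute with Hitchin and Gaudin Hamiltonians \cite{EFK23}. No
result of these papers is used below.

For a $k\times k$ matrix $Z$ with $\|Z\|\le1$ and for $X\in\Herm(k)$, let
\begin{equation}
G(Z,X)=\begin{pmatrix}1+iX&T\\ \widetilde T&1-iX^T\end{pmatrix},\qquad
T=p(Z-\rho Z^T),\quad \widetilde T=p(\bar Z-\rho Z^*).
\label{eqn:G}
\end{equation}
We will see that $\det G>0$. Define $\cZ_0=1$ and
\begin{equation}
w_k(Z)=\int_{\Herm(k)}\frac{dX}{\det G(Z,X)^{n}},\qquad
\cZ_k(\ep)=\int_{{\rm U}(n)}w_k(W_{[k]})\,dW,
\label{eqn:Zk}
\end{equation}
where $dW$ is the Haar measure and $W_{[k]}$ is the upper left $k\times k$
corner of $W$. We write $\Lambda_k=\lambda_1+\dots+\lambda_k$.

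\begin{thm}
\label{thm:Main1}
Assume (\ref{eqn:noise}) and let $1\le k\le n$. The diffusion induced by $M(t)$
on $\cX_k$ has a unique stationary distribution $\mu_k$. Its density with
respect to the uniform measure is proportional to $w_k(Z)$, where
$Z=\Psi^T(1-iJ)\Psi$ and $\Psi$ is any orthonormal frame of the plane.
Moreover,
\begin{equation}
\Lambda_k=\frac{v_1+v_2}{4}\,k(2n-k)
-\frac{v_1-v_2}{4}\,\ep\frac{d}{d\ep}\log\cZ_k(\ep).
\label{eqn:Lambda}
\end{equation}
\end{thm}

\begin{thm}
\label{thm:Main2}
Assume (\ref{eqn:noise}).

\noindent{\rm (i)} For every $n\ge1$ the inverse localization length is
\begin{equation}
\lambda_n=\frac{v_1+v_2}{4}+\frac{v_1-v_2}{4}\,\ep\frac{d}{d\ep}\log F_n(\ep),
\qquad
F_n(\ep)=1-\frac{(1-\ep^2)(1-\rho^n)}{2n\ep}.
\label{eqn:lambdan}
\end{equation}

\noindent{\rm (ii)} Let the variances depend on $n$. If $n\to\infty$ and
$n\ep\to x\in(0,\infty)$, then
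\[
\frac{v_1}{2}\,\xi\longrightarrow1+\coth x-\frac1x .
\]

\noindent{\rm (iii)} If $n\to\infty$ and $n/\ep\to x\in(0,\infty)$, then
\[
\frac{v_2}{2}\,\xi\longrightarrow
\begin{cases}
1+(1+1/x)\tanh x&\text{along even }n,\\
1+(1+1/x)\coth x&\text{along odd }n.
\end{cases}
\]
\end{thm}

In (ii), $2/v_1$ is the localization length in the orthogonal class. The limit
does not depend on how the symmetry breaking is divided between forward
scattering and backscattering. Part (iii) describes the symplectic-to-unitary
transition. For even $n$ the limit tends to $2$ at both ends and is larger than
$2$ in between. For odd $n$ it diverges as $x^{-2}$ when $x\downarrow0$, in
agreement with the vanishing exponent of the symplectic class \cite{LSS13}.

We turn to the chiral transition. Let $Y(t)$ be an $N\times N$ matrix of
independent complex BMs, whose real and imaginary parts are independent with
variances $(1+\tau)t/2$ and $(1-\tau)t/2$, respectively.

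\begin{thm}
\label{thm:Main3}
Let $0\le\tau<1$ and $1\le k<N$. The sum of the $k$ largest Lyapunov exponents
of the solution of $dM(t)=\circ\,dY(t)\,M(t)$ in ${\rm GL}(N,\C)$ is
\begin{equation}
\frac{k(N-k)}2+\tau(1-\tau)\frac{d}{d\tau}\log
{}_2F_1\Big(\frac k2,\frac{N-k}2;\frac{N+1}2;\tau\Big).
\label{eqn:chiral}
\end{equation}
If $2k\le N$ and $\Psi$ is an orthonormal frame of a $k$-plane with the
stationary distribution, then the squared singular values
$z_1,\dots,z_k\in[0,1]$ of $\Psi^T\Psi$ have a density proportional to
\begin{equation}
\prod_{j<l}|z_j-z_l|\prod_{j=1}^k(1-z_j)^{(N-2k-1)/2}(1-\tau z_j)^{-N/2}.
\label{eqn:beta1}
\end{equation}
\end{thm}

Thus the stationary state is an ensemble with orthogonal symmetry ($\beta=1$)
throughout the chiral transition. Finally, at weak disorder the Gaussian
assumption can be dropped.

\begin{cor}
\label{thm:weak}
Fix $n$. Let $V_1,V_2,\dots$ be i.i.d.\ bounded centered random elements of
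$\Herm(2n)$ with the same covariance as $B(1)$ in (\ref{eqn:noise}). As
$\delta\downarrow0$, the $k$-th Lyapunov exponent of the products
$e^{\delta JV_l}\cdots e^{\delta JV_1}$ is $\delta^2\lambda_k+O(\delta^3)$,
$1\le k\le n$.
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Lemma \ref{thm:kernel}}

Let $\bE_\theta$ be the linear functional on quadratic expressions in $V$ given
by (\ref{eqn:PM}) with $\tau$ replaced by $\theta$. It need not be positive.
With $D=D_{JV}$ we have $L_\theta=\frac12\bE_\theta D^2$, and
\begin{equation}
\begin{gathered}
\bE_\theta[VAV]=\Tr A+\theta A^T,\qquad
\bE_\theta[V^TAV]=A^T+\theta\Tr A,\\
\bE_\theta[(\Tr VA)^2]=\Tr A^2+\theta\Tr AA^T
\end{gathered}
\label{eqn:rules}
\end{equation}
for any matrix $A$. Let $D$ act on $\Psi$. Then
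\[
L_\theta^\Psi e^{-Q}
=\Big(\frac12\bE_\theta[(DQ)^2]-L^\Psi_\theta Q\Big)e^{-Q}.
\]
Call a function of $(\Psi,\Phi)$ symmetric if it is invariant under the
exchange of the two frames. Since $Q$ is symmetric, it suffices to show that
both terms in the parentheses are. By (\ref{eqn:rules}),
\[
L_\theta g=(2n+2\theta)g,\qquad L_\theta s=(1+\theta+2n\theta)s,\qquad
L_\theta\alpha=(\theta-1)\alpha ,
\]
so that $L_\theta^\Psi Q$ is symmetric.

Next we have $Dg=\Psi^*(JV-VJ)\Psi$, $Ds=\Psi^T(JV-V^TJ)\Psi$ and
$D\alpha=\Psi^T(V^T-V)\Psi$. Put $R=\Psi\bar g'\Psi^*$, $S=\Psi s'\Psi^T$ and
$A=\Psi\alpha'\Psi^T$. Then
\[
DQ=\Tr V(\Gamma_1+a\Gamma_2+b\Gamma_3),\qquad
\Gamma_1=RJ-JR,\quad\Gamma_2=SJ-J\bar S,\quad\Gamma_3=A+\bar A,
\]
where $\Gamma_1^T=\bar RJ-J\bar R$, $\Gamma_2^T=\bar SJ-JS$ and
$\Gamma_3^T=-\Gamma_3$. We expand the products of these matrices, using
$J^2=-1$ and $\Psi^*J\Psi=\Psi^TJ\bar\Psi=0$. First,
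\begin{align*}
\Tr\Gamma_1^2&=2\Tr[(g\bar g')^2],&
\Tr\Gamma_2\Gamma_2^T&=2\re\Tr[(ss')^2],\\
\Tr\Gamma_1\Gamma_2&=2\re\Tr(\bar g'gs's),&
\Tr\Gamma_1\Gamma_2^T&=2\re\Tr(\bar g'gs's),\\
\Tr\Gamma_1\Gamma_3&=-2i\im\Tr(\bar g'g\alpha'\alpha),&
\Tr\Gamma_2\Gamma_3&=2i\im\Tr(s'\alpha\alpha's).
\end{align*}
Each of these is symmetric, as is seen by transposing inside the trace. The
remaining products are
\begin{align*}
\Tr\Gamma_1\Gamma_1^T&=2\Tr(s\bar g'\bar sg')
+2\Tr(\alpha\bar g'\bar\alpha g'),\\
\Tr\Gamma_2^2&=2\Tr(s'\bar g\bar s'g)+2\re\Tr[(s'\alpha)^2],\\
\Tr\Gamma_3^2&=2\Tr(\alpha'\bar g\bar\alpha'g)+2\re\Tr[(\alpha's)^2].
\end{align*}
Their sum is symmetric. By (\ref{eqn:rules}) they enter $\bE_\theta[(DQ)^2]$
with the coefficients $\theta$, $a^2$ and $(1-\theta)b^2$, which are equal by
(\ref{eqn:ab}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:Main1}}
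\label{sec:Main1}

\noindent{\it Step 1. Bounds on $G$.}
Let $Z_\pm=(Z\pm Z^T)/2$. Then $T=aZ_++bZ_-$ and
$\widetilde T=a\bar Z_++b\bar Z_-$. The Hermitian part of $G$ has identity
matrices as its diagonal blocks. Its upper right block is $aZ_+$ if $\ep\le1$,
and $bZ_-$ if $\ep>1$. Hence $G+G^*\ge c>0$, and $G^{-1}$ is bounded. Here and
below the constants are uniform in $Z,X$ and locally uniform in $\ep$.

The matrix $G$ is similar to $\bar G$, by an exchange of the blocks together
with a change of sign when $\ep>1$. So $\det G$ is real, and by shrinking $Z$
to $0$ we see that it is positive. Since $G(0,X)G(Z,X)^{-1}$ is bounded,
\begin{equation}
\det G(Z,X)\ge c\det(1+X^2).
\label{eqn:bound}
\end{equation}
The function $\det(1+X^2)^{-k}$ is integrable on $\Herm(k)$. Therefore the
integrals (\ref{eqn:Zk}) converge.

\medskip
\noindent{\it Step 2. Integration of the kernel.}
The map $\Phi\mapsto-i\Phi^*J\Phi\in\Herm(k)$ is a submersion at matrices of
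rank $k$. Thus $d\nu(\Phi)=\delta(-i\Phi^*J\Phi)\,d\Phi$ is a smooth measure on
$\cF_k$. It is invariant under ${\rm U}(n,n)$, and it is multiplied by
$|\det\gamma|^{2(2n-k)}$ under $\Phi\mapsto\Phi\gamma$,
$\gamma\in{\rm GL}(k,\C)$. Define
\[
I(\Psi)=\int_{\cF_k}e^{-Q(\Psi,\Phi)}\,d\nu(\Phi).
\]
Since $Q(\Psi\gamma,\Phi)=Q(\Psi,\Phi\gamma^T)$, we have
\begin{equation}
I(\Psi\gamma)=|\det\gamma|^{-2(2n-k)}I(\Psi),
\label{eqn:hom}
\end{equation}
and it is enough to compute $I$ for orthonormal $\Psi$.

The matrix $\Pi=(1-iJ)/2$ is an orthogonal projection of rank $n$, with
$\bar\Pi=1-\Pi$. We identify its range with $\C^n$ and use the $n\times k$
matrices $\Phi_1=\Pi\Phi$ and $\Phi_2=\Pi\bar\Phi$ as coordinates. With
$m_{jl}=\Phi_j^*\Phi_l$,
\[
g'=m_{11}+m_{22}^T,\quad -i\Phi^*J\Phi=m_{11}-m_{22}^T,\quad
s'=m_{21}+m_{21}^T,\quad -i\alpha'=m_{21}-m_{21}^T .
\]
The same formulas for an orthonormal $\Psi\in\cF_k$ show that $\sqrt2\Psi_1$
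and $\sqrt2\Psi_2$ are isometries, that $Z=2\Psi_2^*\Psi_1$, and that $s=Z_+$,
$-i\alpha=Z_-$. In particular $\|Z\|\le1$, and $Z$ has the law of $W_{[k]}$
when the orthonormal frame is uniformly distributed. Substitution into
(\ref{eqn:Q}) gives
\[
Q+i\Tr X(m_{11}-m_{22}^T)
=\Tr\big[(\Phi_1,\Phi_2)\,G(Z,X)\,(\Phi_1,\Phi_2)^*\big].
\]
By Step 1, $e^{-Q}$ has Gaussian decay in $\Phi$. The image of $e^{-Q}d\Phi$
under $\Phi\mapsto m_{11}-m_{22}^T$ has the Fourier transform
$\pi^{2nk}\det G^{-n}$, which is integrable.

This image has a continuous density. Indeed, in the polar coordinates
$\Phi_j=U_jm_{jj}^{1/2}$ the density at $y\in\Herm(k)$ is a constant multiple
of
\[
\int_{m_{11}>0,\,m_{22}>0}e^{-Q}(\det m_{11}\det m_{22})^{n-k}\,
dm_{22}\,dU_1\,dU_2,\qquad m_{11}=m_{22}^T+y,
\]
and dominated convergence applies. Its value at $y=0$ is $I(\Psi)$. By Fourier
inversion, $I(\Psi)$ is a positive constant times $w_k(Z)$.

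\medskip
\noindent{\it Step 3. Stationarity.}
Every vector field $D_{JV}$ preserves $\nu$. Hence Lemma \ref{thm:kernel} gives
\[
L_\theta I=\int L_\theta^\Phi e^{-Q}\,d\nu(\Phi)=0,
\]
and so $\int(L_\theta\varphi)I\,d\nu=0$ for all $\varphi\in C_c^\infty(\cF_k)$.
By (\ref{eqn:hom}) the measure $I\,d\nu$ is invariant under ${\rm GL}(k,\C)$.
It therefore induces a measure $\mu$ on $\cX_k$ such that
\[
\int\varphi I\,d\nu=\int\widehat\varphi\,d\mu,\qquad
\widehat\varphi(\Psi)=\int_{{\rm GL}(k,\C)}\varphi(\Psi\gamma)\,d\gamma ,
\]
where $d\gamma$ is the Haar measure. In the same way $(\det g)^{k-2n}d\nu$
induces a multiple of the uniform measure. So the density of $\mu$ is
proportional to $w_k(Z)$. The map $\varphi\mapsto\widehat\varphi$ commutes with
$L_\theta$ and is onto $C^\infty(\cX_k)$. Thus $\int L_\theta f\,d\mu=0$ for
all $f\in C^\infty(\cX_k)$.

To pass from $L_\theta$ to $\cL$, let
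$\cC=\Delta_1+\Delta_2-\Delta_0-\Delta_3$. By (\ref{eqn:par}),
\begin{equation}
\cL=\frac{v_1+v_3}2L_\theta+\frac{v_2-v_3}2\,\cC+c_0\Delta_0
\label{eqn:decomp}
\end{equation}
for some $c_0\in\R$. For $V\in\cH_0$ the matrix $e^{JV}$ is real orthogonal and
symplectic. It preserves $g,s,\alpha$, and hence $\mu$. So
$\int\Delta_0f\,d\mu=0$.

The operator $\cC$ is the Casimir operator for the trace form, and it commutes
with the action of ${\rm U}(n,n)$. We claim that $\cC f=0$ on $\cX_k$. For
$\cV\in\cX_k$ consider the orthogonal decomposition
$\C^{2n}=\cV\oplus\cW\oplus J\cV$ and the elements
$\gamma_t=e^t\oplus1\oplus e^{-t}$ of ${\rm U}(n,n)$. The planes near $\cV$ are
graphs of linear maps $\cV\to\cW\oplus J\cV$, and $\gamma_t$ multiplies the two
components by $e^{-t}$ and $e^{-2t}$. The derivatives of $f\circ\gamma_t$ at
$\cV$ therefore tend to $0$ as $t\to\infty$. Since
$\cC f(\cV)=\cC(f\circ\gamma_t)(\cV)$, the claim follows.

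We conclude that $\mu$ is stationary for $\cL$. Since all $v_j$ are positive,
$\cL$ is elliptic on the compact connected manifold $\cX_k$. The normalization
$\mu_k$ of $\mu$ is therefore the only stationary distribution.

\medskip
\noindent{\it Step 4. The growth rate.}
Let $\ell(\Psi)=\log\det g$. For orthonormal $\Psi$ and $P=\Psi\Psi^*$,
\begin{equation}
D_A^2\ell=\Tr P(A^2+2A^*A+A^{*2})-\Tr\big[(P(A+A^*))^2\big].
\label{eqn:D2}
\end{equation}
Take $A=JV$ and apply (\ref{eqn:rules}), with $PJP=0$. The first trace gives
$4k(n+\theta)$, and the second gives
$2k^2+2\theta\Tr(ss^*+\alpha\alpha^*)$. Hence
\[
L_\theta\ell=k(2n-k)+\theta(2k-\Tr ZZ^*).
\]
Unitary matrices preserve $\ell$, so $\Delta_0\ell=\Delta_3\ell=0$ and
$\cC\ell=L_0\ell=k(2n-k)$. By (\ref{eqn:decomp}),
\begin{equation}
h\equiv\cL\ell=\frac{v_1+v_2}2\,k(2n-k)+\frac{v_1-v_2}2\,(2k-\Tr ZZ^*).
\label{eqn:h}
\end{equation}
The process $\ell(M(t)\Psi)-\int_0^th(M(u)\Psi)\,du$ is a martingale with
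quadratic variation $O(t)$. By the ergodic theorem for elliptic diffusions,
$\ell(M(t)\Psi)/t\to\int h\,d\mu_k$ almost surely, for every $\Psi\in\cF_k$.

Now $e^{\ell(\Psi)}$ is the squared norm of the exterior product of the columns
of $\Psi$. These products span $\bigwedge^k\C^{2n}$, because ${\rm U}(n,n)$ acts
irreducibly on this space. Choosing a basis among them, we obtain
\begin{equation}
2\Lambda_k=\lim_{t\to\infty}\frac2t\log\Big\|\bigwedge\nolimits^kM(t)\Big\|
=\int h\,d\mu_k .
\label{eqn:Furst}
\end{equation}
If $\ep=1$, then $v_1=v_2$ and (\ref{eqn:Lambda}) follows. It remains to show
that, for $\ep\ne1$,
\begin{equation}
\int\Tr ZZ^*\,d\mu_k=2k+\ep\frac{d}{d\ep}\log\cZ_k .
\label{eqn:SD}
\end{equation}

\medskip
\noindent{\it Step 5. An integration by parts.}
We work on ${\rm U}(n)\times\Herm(k)$, with $Z=W_{[k]}$. In this step put
$Y=Z\bar Z$ and $\omega=(1+\rho^2)/(1-\rho^2)$. Note that $\Tr Y$ and $ab$ are
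real. Define a vector field, whose action is denoted by a dot, by
\[
\dot W=C-WC^*W+\zeta W+W\zeta',\qquad
\dot X=-YX-XY^*-i\omega(Y-Y^*).
\]
Here
\[
C=2Z^T,\qquad \zeta=\frac{iX}{ab},\qquad
\zeta'=-\frac{iX^T}{ab}+\bar ZZ-Z^*Z^T
\]
are extended by zeros to $n\times n$ matrices. Since $\zeta$ and $\zeta'$ are
anti-Hermitian, $\dot W$ is tangent to ${\rm U}(n)$. Its corner is
\[
\dot Z=2Z^T+\frac{i}{ab}(XZ-ZX^T)-YZ-ZY^T .
\]

We first compute $\dot G$. Put $\Sigma=Z_+/a+Z_-/b=p(Z+\rho Z^T)/(ab)$ and
$\widetilde\Sigma=\bar Z_+/a+\bar Z_-/b$. Then
\begin{gather*}
\dot T=2T^T+i(X\Sigma-\Sigma X^T)-YT-TY^T,\\
\Sigma\widetilde T+T\widetilde\Sigma=Y+Y^*+\omega(Y-Y^*),\qquad
T^T-\Sigma=\ep\,\partial_\ep T .
\end{gather*}
The last equality follows from $\ep\,\partial_\ep a=a-1/a$ and
$\ep\,\partial_\ep b=-b-1/b$. These three equalities give the two upper blocks
of the identity
\[
\dot G=\begin{pmatrix}-Y&\Sigma\\ \widetilde\Sigma&-\bar Y\end{pmatrix}G
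+G\begin{pmatrix}-Y^*&\Sigma\\ \widetilde\Sigma&-Y^T\end{pmatrix}
+2\ep\,\partial_\ep G .
\]
The lower blocks follow by complex conjugation. For $w=\det G^{-n}$ we obtain
\begin{equation}
\dot w=4n(\Tr Y)\,w+2\ep\,\partial_\ep w .
\label{eqn:wdot}
\end{equation}

Next we compute the divergence with respect to $dW\,dX$. It has three parts.

(a) Regard $C,\zeta,\zeta'$ as constants. The translations preserve $dW$. The
derivative of $W^*C-C^*W$ in the direction $W\eta$ is
$-\eta W^*C-C^*W\eta$. As a linear map of the anti-Hermitian matrix $\eta$, it
has the trace $-2n\re\Tr C^*W=-4n\Tr Y$.

(b) The coefficients $C$ and $\zeta'$ depend on $W$ only through $Z$. By
cyclicity of the trace, this dependence contributes the real trace of the map
\[
\eta\mapsto2\eta^T-2Z\bar\eta Z
+Z(\bar\eta Z+\bar Z\eta-\eta^*Z^T-Z^*\eta^T)
\]
on $\C^{k\times k}$. The antilinear terms have trace zero. The linear part
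$2\eta^T+Y\eta-ZZ^*\eta^T$ has the real trace $4k+2k\Tr Y-2\Tr ZZ^*$.

(c) The field $\dot X$ contributes $-2k\Tr Y$.

The divergence is therefore $4k-2\Tr ZZ^*-4n\Tr Y$. By (\ref{eqn:wdot}),
integration by parts yields
\[
\int\big\{(4k-2\Tr ZZ^*)\,w+2\ep\,\partial_\ep w\big\}\,dW\,dX=0 .
\]
There is no boundary term, since $w$ is integrable and $\dot X$ grows at most
linearly in $X$. By Step 1, $|\partial_\ep w|/w$ is bounded, so the derivative
can be taken outside the integral. This proves (\ref{eqn:SD}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:Main2}}

By (\ref{eqn:Lambda}), part (i) will follow from
\begin{equation}
\cZ_{n-1}(\ep)/\cZ_n(\ep)=c_nF_n(\ep).
\label{eqn:ratio}
\end{equation}
Here $c_n$ denotes a positive constant which depends only on $n$ and may change
from line to line. Let $(Z,X)\in{\rm U}(n)\times\Herm(n)$ have the law
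$\cZ_n^{-1}\det G^{-n}\,dZ\,dX$, and let $\varrho(x)$ be the mean density of the
eigenvalues of $X$. We compute the tail of $\varrho$ in two ways.

\medskip
\noindent{\it Step 1. The tail as a ratio of the integrals.}
The function $\det G$ is invariant under
\begin{equation}
(Z,X)\mapsto(WZW^T,WXW^*),\qquad W\in{\rm U}(n).
\label{eqn:cong}
\end{equation}
We single out an eigenvalue $x$ of $X$ and rotate its eigenvector to the last
coordinate axis. This gives
\[
\varrho(x)=\frac{c_n}{\cZ_n}\int_{{\rm U}(n)}dZ\int_{\Herm(n-1)}dX'\,
\frac{\det(x-X')^2}{\det G(Z,X'\oplus x)^n}.
\]
As $x\to\infty$ we have $x^{-2}\det G(Z,X'\oplus x)\to\det G(Z_{[n-1]},X')$.
Moreover, $\det(x-X')^2\le(1+x^2)^{n-1}\det(1+X'^2)$. Hence, by
(\ref{eqn:bound}), the integrand times $x^2$ is bounded by a multiple of the
integrable function $\det(1+X'^2)^{-(n-1)}$. Therefore
\begin{equation}
\lim_{x\to\infty}x^2\varrho(x)=c_n\,\cZ_{n-1}/\cZ_n .
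\label{eqn:tail1}
\end{equation}

\medskip
\noindent{\it Step 2. Factorization of $\det G$ for unitary $Z$.}
Write $n=2m+r$ with $r\in\{0,1\}$. By Wigner's normal form \cite{Wig60},
$Z=WOW^T$ with $W\in{\rm U}(n)$, where $O$ is the direct sum of plane rotations
through angles $\phi_1,\dots,\phi_m\in[0,\pi/2]$ and, if $r=1$, of a block $1$.
In view of (\ref{eqn:cong}) we may take $Z=O$. Then $T=\widetilde T=pT_0$ with
$T_0=O-\rho O^T$. Put
\[
K=\frac{1+\rho^2-2\rho O^2}{1-\rho^2},\qquad
H=\frac{K+K^T}2=\frac{T_0T_0^T}{1-\rho^2}>0 .
\]
These matrices are real and commute with each other. With
$\gamma=2/(1-\rho^2)$ they satisfy $K-1=-\rho\gamma OT_0$ and
$K^T+1=\gamma O^TT_0$. Let $A_+=1+iX$, $A_-=1-iX^T$ and
$\Omega=(K-iX^T)O^TH^{-1}(K+iX)$. Then
\begin{align*}
\Omega&=(A_--\rho\gamma OT_0)\,O^TH^{-1}\,(A_+-\rho\gamma OT_0),\\
\Omega^T&=(A_--\gamma O^TT_0)\,OH^{-1}\,(A_+-\gamma O^TT_0).
\end{align*}
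In $\Omega-\rho\Omega^T$ the terms containing only one of $A_\pm$ cancel. Since
$p^2=\rho\gamma^2$, we are left with
\[
\Omega-\rho\Omega^T=(1-\rho^2)\big(A_-T_0^{-1}A_+-p^2T_0\big).
\]
On the other hand, the Schur complement formula gives
\[
\det G=\det T_0\,\det\big(A_-T_0^{-1}A_+-p^2T_0\big).
\]

Define $X_1\in\Herm(n)$ and $U\in{\rm U}(n)$ by
\[
K+iX=H^{1/2}(1+iX_1)H^{1/2},\qquad U=O^T(1+iX_1)(1-iX_1)^{-1}.
\]
Then $\Omega=H^{1/2}(1-iX_1)^T\,U\,(1-iX_1)H^{1/2}$, and hence
\begin{equation}
\det G=(1-\rho^2)^{-n}\det(1-\rho Z\bar Z)\,\det(1-\rho U\bar U)\,
\det H\,\det(1+X_1^2).
\label{eqn:factor}
\end{equation}
We have $dX=(\det H)^ndX_1$, and the Cayley transform maps
$\det(1+X_1^2)^{-n}dX_1$ to a multiple of the Haar measure. So
(\ref{eqn:factor}) has the following two consequences.
\begin{itemize}
\item[(A)] The density of $Z$ with respect to the Haar measure is proportional
to $\det(1-\rho Z\bar Z)^{-n}$.
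\item[(B)] Given $Z=O$, the density of $U$ is proportional to
$\det(1-\rho U\bar U)^{-n}$. In particular its law is invariant under
$U\mapsto\zeta U$ for $|\zeta|=1$.
\end{itemize}

\medskip
\noindent{\it Step 3. The tail from the mean value property.}
We use an analyticity argument which is familiar from the theory of the Poisson
kernel for scattering matrices \cite{MPS85}. We have
\[
-iX=H^{1/2}(1-OU)(1+OU)^{-1}H^{1/2}+K-H .
\]
If $U$ is replaced by $\zeta U$ with $|\zeta|<1$, the right-hand side has a
positive Hermitian part, and it equals $K$ at $\zeta=0$. For $\re z>0$, the
quantity $\Tr(z-iX)^{-1}$ thus extends to a bounded holomorphic function of
$\zeta$ in the unit disc. By (B), its conditional expectation given $Z=O$ is
$\Tr(z+K)^{-1}$. The eigenvalues $\kappa_j$ of $K$ lie in a compact subset of
the open right half-plane which depends only on $\rho$. Letting $z\to ix$, we
find
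\begin{equation}
\varrho(x)=\frac1\pi\,\bE\sum_{j=1}^n\frac{\re\kappa_j}{|\kappa_j+ix|^2},
\qquad
\lim_{x\to\infty}x^2\varrho(x)=\frac1\pi\,\bE[\Tr H].
\label{eqn:tail2}
\end{equation}

\medskip
\noindent{\it Step 4. Dilatation of a determinantal point process.}
If $Z$ is Haar distributed, its angles have a density proportional to
\begin{equation}
\prod_{j<l}(\sin^2\phi_j-\sin^2\phi_l)^2
\prod_{j=1}^m\cos^2\phi_j\,\sin^{2r}\phi_j .
\label{eqn:Weyl}
\end{equation}
This is Weyl's integration formula for twisted conjugation (cf.\ \cite{Rai03}).
Indeed, the Jacobian of $(W,\phi)\mapsto WOW^T$ is the absolute value of the
product of the nonzero eigenvalues of $\eta\mapsto\eta+O\eta^TO^{-1}$ on
anti-Hermitian matrices. In terms of the eigenvalues $o_j$ of $O$, the
eigenvalues of this map are $1-o_jo_l$ $(j<l)$ and $1+o_jo_l$ $(j\le l)$, and
(\ref{eqn:Weyl}) follows.

The density (\ref{eqn:Weyl}) is a multiple of $\det[\cos((2l-1)\phi_j)]^2$ if
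$r=0$, and of $\det[\sin(2l\phi_j)]^2$ if $r=1$. It thus defines a
determinantal point process on $(0,\pi/2)$, with the one-point function
\begin{equation}
\frac2\pi\sum_{l=1}^m\big\{1+(-1)^r\cos(2(2l-1+r)\phi)\big\}.
\label{eqn:onepoint}
\end{equation}

In the variables $y_j=\cot^2\phi_j$, the distribution (\ref{eqn:Weyl}) has the
density $\prod_{j<l}(y_j-y_l)^2\prod_jy_j^{1/2}(1+y_j)^{-n}$, up to a constant.
Since
\[
|1-\rho e^{2i\phi}|^2=(1+\rho)^2\,\frac{1+\ep^2y}{1+y},\qquad y=\cot^2\phi,
\]
the weight in (A) replaces $(1+y_j)^{-n}$ by $(1+\ep^2y_j)^{-n}$. This is just a
dilatation. In other words, if $Z$ has the law (A), then the angles $\phi_j^0$
defined by $\cot\phi_j^0=\ep\cot\phi_j$ have the law (\ref{eqn:Weyl}).

The eigenvalues of $H$ are the numbers
\[
\frac{|1-\rho e^{2i\phi_j}|^2}{1-\rho^2}
=\frac{\ep}{\cos^2\phi_j^0+\ep^2\sin^2\phi_j^0}
=1+2\sum_{l\ge1}(-\rho)^l\cos(2l\phi_j^0),
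\]
each taken twice, together with $\ep$ if $r=1$. Integration against
(\ref{eqn:onepoint}) gives, for both parities of $n$,
\[
\bE[\Tr H]=r\ep+2m-2\sum_{l=1}^m\rho^{2l-1+r}
=n-\frac{2\rho(1-\rho^n)}{1-\rho^2}=nF_n(\ep).
\]
Comparing (\ref{eqn:tail1}) with (\ref{eqn:tail2}), we obtain
(\ref{eqn:ratio}). This proves (i).

\medskip
\noindent{\it Step 5. The limits.}
Differentiation gives
\[
\ep F_n'(\ep)=\frac{(1+\ep^2)(1-\rho^n)}{2n\ep}-\rho^n .
\]
For the noise (\ref{eqn:PM}), formula (\ref{eqn:lambdan}) reads
$2\lambda_n=1+\tau\ep F_n'/F_n$, which is (\ref{eqn:xi}).

In (ii) we have $v_2/v_1\to0$ and $\rho^n\to q=e^{-2x}$. Then
$F_n\to1-(1-q)/(2x)$ and $F_n+\ep F_n'\to1-q$, so that
\[
\frac{v_1}{2\lambda_n}\to\frac2{1-q}-\frac1x=1+\coth x-\frac1x .
\]
In (iii) we have $v_1/v_2\to0$ and $\rho^n\to q=\pm e^{-2x}$, with the sign
$(-1)^n$. Then $F_n\to1+(1-q)/(2x)$ and $F_n-\ep F_n'\to1+q$, so that
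\[
\frac{v_2}{2\lambda_n}\to1+\Big(1+\frac1x\Big)\frac{1-q}{1+q}.
\]
These are the stated limits. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:Main3}}

The process $(M(t)^T)^{-1}$ has the same law as $M(t)$. Hence the sums
$\Lambda_k$ of the exponents satisfy $\Lambda_k=\Lambda_{N-k}$. The expression
(\ref{eqn:chiral}) has the same symmetry, and we may assume $2k\le N$.

Frames are now arbitrary $N\times k$ matrices of rank $k$, and the generator is
$L=\frac12\bE[D_Y^2]$ with $Y=Y(1)$. Take $Q=\Tr g\bar g'+a\re\Tr ss'$ with
$a=\sqrt\tau$, and define $R,S$ as in the proof of Lemma \ref{thm:kernel}. Then
$D_YQ=2\re\Tr Y(R+aS)$, and
\[
\tfrac12\bE[(D_YQ)^2]=\Tr R^2+2a(1+\tau)\re\Tr RS+\tau^2\re\Tr S^2
+\tau(\Tr S\bar S+\Tr R\bar R).
\]
The first three terms are symmetric in $(\Psi,\Phi)$, and the exchange of the
frames interchanges the last two traces. Also $Lg$ and $Ls$ are multiples of
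$g$ and $s$, respectively. Thus $L^\Psi e^{-Q}=L^\Phi e^{-Q}$.

The scalar part of $Y$ is independent of its traceless part. It acts trivially
on the Grassmannian, and it acts on $Q$ in the same way through either frame.
So the kernel identity also holds for the traceless part, whose vector fields
preserve the Lebesgue measure. We can now repeat the first paragraph of Step 3
in Section \ref{sec:Main1}, with the Lebesgue measure in place of $\nu$. The
stationary distribution, which is unique by ellipticity, has the density
\[
{\rm const.}\int e^{-Q(\Psi,\Phi)}d\Phi
={\rm const.}\,\det(1-\tau s\bar s)^{-N/2},\qquad\Psi^*\Psi=1 .
\]
Under the uniform measure, $s$ is a $k\times k$ corner of a matrix from the
circular orthogonal ensemble. Its squared singular values have the density
(\ref{eqn:beta1}) with $\tau=0$ \cite[Sec.~II]{Bee97}. This proves
(\ref{eqn:beta1}).

From (\ref{eqn:D2}) we get $L\ell=k(N-k)+\tau(k-\Tr s\bar s)$. As in
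(\ref{eqn:Furst}),
\begin{equation}
2\Lambda_k=k(N-k)+\tau\Big(k-\bE\sum_jz_j\Big).
\label{eqn:chL}
\end{equation}
Let $w$ be the function (\ref{eqn:beta1}), and let $\mathcal Y(\tau)$ be its
integral over $[0,1]^k$. We have
\[
\sum_j\frac{\partial}{\partial z_j}\{z_j(1-z_j)w\}
=\Big\{\frac{k(k+1)}2-\frac12\sum_jz_j\Big\}w-(1-\tau)\partial_\tau w .
\]
The left-hand side integrates to zero, and therefore
\begin{equation}
\bE\sum_jz_j=k(k+1)-2(1-\tau)\frac{d}{d\tau}\log\mathcal Y(\tau).
\label{eqn:chSD}
\end{equation}
The substitution $z_j=(1-u_j)/(1-\tau u_j)$ gives
\[
\mathcal Y(\tau)=(1-\tau)^{-k^2/2}\int_{[0,1]^k}\prod_{j<l}|u_j-u_l|
\prod_ju_j^{(N-2k-1)/2}(1-\tau u_j)^{-1/2}\,du .
\]
Up to a constant, the last integral is $\bE[\det(1-\tau U)^{-1/2}]$, where $U$
is a $k\times k$ real matrix beta variable with the parameters $(N-k)/2$ and
$(k+1)/2$. The quantity $\det(1-\tau U)^{-1/2}$ is the average of
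$(1-\tau e^TUe)^{-k/2}$ over unit vectors $e\in\R^k$. For fixed $e$, the
variable $e^TUe$ has the scalar beta law with the same parameters
\cite[Sec.~3.3]{Mui82}. By Euler's integral,
\[
\mathcal Y(\tau)={\rm const.}\,(1-\tau)^{-k^2/2}\,
{}_2F_1\Big(\frac k2,\frac{N-k}2;\frac{N+1}2;\tau\Big).
\]
Inserting this into (\ref{eqn:chSD}) and (\ref{eqn:chL}), we obtain
(\ref{eqn:chiral}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Corollary \ref{thm:weak}}

By (\ref{eqn:Furst}) and the Fredholm alternative, there is
$\varphi\in C^\infty(\cX_k)$ with $\cL\varphi=2\Lambda_k-h$. Then
$f=\ell+\varphi$ satisfies $\cL f=2\Lambda_k$ on $\cF_k$. For $j\ge1$ the
derivatives $D_{JV}^jf$ are functions on the compact space $\cX_k$, so they are
bounded for bounded $V$. Taylor's formula gives
\[
\bE[f(e^{\delta JV_1}\Psi)]-f(\Psi)=2\delta^2\Lambda_k+O(\delta^3)
\]
uniformly in $\Psi\in\cF_k$. By the law of large numbers for bounded martingale
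differences, almost surely all limit points of
$l^{-1}\ell(e^{\delta JV_l}\cdots e^{\delta JV_1}\Psi)$ as $l\to\infty$ are
$2\delta^2\Lambda_k+O(\delta^3)$. The argument leading to (\ref{eqn:Furst})
shows that the sum of the $k$ largest exponents is
$\delta^2\Lambda_k+O(\delta^3)$. The assertion follows by taking differences.
\qed

\end{document}
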